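\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf A Parity Proof of the Characterization of Conformable Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the characterization, due to Buzas (2023), of the
margin-based loss functions $\phi$ that are conformable to a symmetric
distribution function $G$. It is observed that conformability says exactly that
the product $G\phi'$ is even. Both directions of the characterization are then
read from one formula, with no preliminary lemma. The formula also shows that
the original statement needs a small repair concerning continuity, and it proves
both natural repaired versions. The representation of conformable loss by
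weighted likelihood scores follows in the same way.
\end{abstract}

\section{Introduction}

A margin-based loss function is used to fit a real-valued score for a binary
outcome. The loss is conformable to a cumulative distribution function (CDF) $G$
when each score $v$ is a stationary point of the conditional risk for the class
probability $G(v)$. The main theorem of Buzas (2023), his Theorem~1, describes
the non-increasing loss functions conformable to a symmetric $G$. Up to sign and
an additive constant, they are the integrals of the inverse square root of the
odds against non-negative, even weights. His proof rests on a lemma that solves
the functional equation $h(w)=q(-w)h(-w)$ when $q(w)q(-w)=1$. Both the lemma and
the theorem are argued one direction at a time.

It is shown here that no functional equation has to be solved. Conformability
already states that a certain function is even, and the weight is that function
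divided by a positive even function. The earlier proof is itself short and
elementary, so the saving is modest in absolute terms. The lemma and its
computations disappear, and the two directions become one argument. As in the
original, $G$ need not be invertible or differentiable, and the loss need not be
convex.

The closest other work concerns proper scoring rules. Weight function
representations go back to Shuford et al.\ (1966), see also Buja et al.\ (2005).
Reid and Williamson (2010) carried them over to differentiable, strictly monotone
links, and matched symmetric losses with symmetric weights (Theorem~10 and
Corollary~8 of the arXiv version). Equation \eqref{conf} below is their
first-order condition specialized to margin-based loss. Masnadi-Shirazi and
Vasconcelos (2015) decomposed margin-based loss into a link and a binding
function, and treated the generalized logit links. These derivations pass through
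the probability scale by inverting the link, which the present setting does not
allow. Pruss (2026) gives a derivative-free representation of proper scoring
rules, also on the probability scale. None of these results is used below.

\section{Notation and background on conformable loss}

Let $G$ be a continuous CDF with $G(-v)=1-G(v)$, and let
$I=\{v:0<G(v)<1\}$. This is an open interval symmetric about zero, and it is the
whole line for the logistic CDF $F(v)=(1+e^{-v})^{-1}$. All functions are
considered on $I$, the set where the odds are finite and positive. The odds and
the Bernoulli standard deviation are
\[
q(v)=\frac{G(v)}{G(-v)},\qquad \sigma(v)=\sqrt{G(v)G(-v)},
\]
so that $q^{1/2}=G/\sigma$.

A loss function $\phi$ charges $\phi(y^*f)$ for the score $f$ when the class is
$y^*\in\{-1,1\}$. Additive constants affect neither monotonicity nor
conformability, and it is assumed throughout that $\phi(0)>0$.

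\begin{definition}
A differentiable loss function $\phi$ is {\bf conformable} to $G$ if
\begin{equation}\label{conf}
G(v)\phi'(v)=G(-v)\phi'(-v)\qquad\text{for all } v\in I.
\end{equation}
\end{definition}

This is Buzas's condition $\phi'(-v)/\phi'(v)=G(v)/(1-G(v))$ with the
denominators cleared, as they must be if weights are allowed to vanish. Imposing
\eqref{conf} outside $I$ would add only the requirement that $\phi'=0$ wherever
$G=1$.

\section{A direct characterization of the loss functions conformable to $G$}

\begin{definition}
The class $\mathcal{L}_G$ consists of the functions
\begin{equation}\label{loss}
\phi(v)=k-\int_0^v q(w)^{-1/2}g(w)\,dw,
\end{equation}
where $k>0$ and the weight $g$ is even, non-negative and continuous. The larger
class $\mathcal{L}_G^*$ is obtained by requiring, in place of continuity, only
that the integrand have an antiderivative. In both cases the integral is the
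antiderivative that vanishes at zero.
\end{definition}

The class $\mathcal{L}_G$ is that of Buzas (2023). His statement pairs continuous
weights with loss functions that are merely differentiable, and
Example~\ref{osc} shows that these do not match exactly. Either the weights must
be allowed to be discontinuous, or $\phi'$ must be continuous. The theorem covers
both.

\begin{theorem}\label{main}
The non-increasing, differentiable loss functions conformable to $G$ are exactly
the members of $\mathcal{L}_G^*$. Those among them with a continuous derivative
are exactly the members of $\mathcal{L}_G$.
\end{theorem}

\begin{proof}
Equation \eqref{loss} says that $k=\phi(0)$, that $\phi$ is differentiable, and
that $g=-q^{1/2}\phi'$, that is,
\begin{equation}\label{key}
g=-\frac{G\phi'}{\sigma}.
\end{equation}
Since $\sigma$ is even, $g$ is even if and only if $G\phi'$ is even, which is
\eqref{conf}. Since $G/\sigma$ is positive and continuous, $g\ge0$ if and only if
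$\phi$ is non-increasing, and $g$ is continuous if and only if $\phi'$ is
continuous.
\end{proof}

The loss determines its weight, so \eqref{key} is necessarily the same weight as
in Buzas's proof. The difference lies in what is used about the odds. From
$q(v)q(-v)=1$ alone, one has to check that multiplication by $q^{1/2}$ turns
solutions of the functional equation into even functions, and conversely. With
the odds written as $G(v)/G(-v)$, the even function is already present in the
hypothesis. Buzas uses the evenness of $G(1-G)$ only after his theorem, in order
to change parameterization.

If conformability is instead read strictly as an identity between ratios, then
$\phi'$ has no zeros. By \eqref{key}, Theorem~\ref{main} then holds with $g>0$ in
place of $g\ge0$.

The proof of Theorem~\ref{main} uses nothing that follows. The remaining
subsections explain why two classes are needed and recover the consequences for
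likelihoods and regression.

\subsection{Continuity of the weight}

The weights allowed in $\mathcal{L}_G^*$ do not depend on $G$. This follows from
a classical fact, whose proof is included for completeness. Products of
derivatives are surveyed in Fleissner (1976).

\begin{lemma}\label{prod}
If $a\ge0$ has an antiderivative on $I$ and $r$ is continuous on $I$, then $ra$
has an antiderivative on $I$.
\end{lemma}

\begin{proof}
Let $A'=a$. Then $A$ is non-decreasing, so the Riemann--Stieltjes integral
$B(v)=\int_0^v r\,dA$ exists. The mean value theorem for such integrals gives
\[
B(v+t)-B(v)=r(\xi)\{A(v+t)-A(v)\}
\]
for some $\xi$ between $v$ and $v+t$. Dividing by $t$ and letting $t\to0$ gives
$B'(v)=r(v)a(v)$.
\end{proof}

Taking $r=q^{-1/2}$ and then $r=q^{1/2}$ shows that the weights of
$\mathcal{L}_G^*$ are precisely the even, non-negative functions that have an
antiderivative. Not all of these are continuous.

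\begin{example}\label{osc}
Let $g(w)=2+\cos(1/w)$ and $u(w)=w^2\sin(1/w)$ for $w\ne0$, with $g(0)=2$ and
$u(0)=0$. The function $g+u'$ equals $2+2w\sin(1/w)$ for $w\neq0$ and equals $2$
at zero. It is continuous, so $g$ has an antiderivative. By Lemma~\ref{prod},
there is a differentiable $\phi$ with
\[
\phi(0)=6,\qquad \phi'(v)=-e^{-v/2}g(v).
\]
Because $1\le g\le3$, this loss is positive and strictly decreasing. It satisfies
$\phi'(-v)/\phi'(v)=e^v$, so it is conformable to $F$ even in the strict ratio
sense. Its derivative is discontinuous at zero, and therefore
$\phi\notin\mathcal{L}_F$.
\end{example}

\subsection{The likelihood and other parameterizations}

The function $\sigma$ in \eqref{key} can be replaced by other even functions.

\begin{corollary}\label{param}
Let $s\ge0$ be even and let $\phi$ be a differentiable loss function. There is an
even $\lambda\ge0$ with $\phi'=-\lambda s/G$ if and only if
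$\phi\in\mathcal{L}_G^*$ and $\phi'$ vanishes wherever $s$ does.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, $\phi\in\mathcal{L}_G^*$ means that $-G\phi'$ is even and
non-negative. A product $\lambda s$ has these properties and vanishes wherever
$s$ does. Conversely, take $\lambda=-G\phi'/s$ where $s>0$, and $\lambda=0$
elsewhere.
\end{proof}

\begin{example}
Suppose $G$ is differentiable. Then $s=G'$ is even and non-negative, and the
representation in Corollary~\ref{param} becomes
\begin{equation}\label{lik}
\phi'(v)=-\lambda(v)\frac{d}{dv}\log G(v).
\end{equation}
This is Theorem~2 of Buzas (2023), with the added condition that $\phi'$ vanish
at the zeros of $G'$. The condition is empty when $G'>0$ on $I$, but it cannot be
dropped in general. For $G(v)=F(v^3)$ and $g=1$, the loss \eqref{loss} has
$\phi'(0)=-1$, whereas $G'(0)=0$.
\end{example}

\subsection{Estimating equations for regression parameters}

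Suppose that $\Pr(y^*=1\mid x)=G(f)$, where $f=f(x;\beta)$ takes values in $I$
and is differentiable in $\beta$. For any differentiable $\phi$,
\begin{equation}\label{bias}
E\Big[\frac{\partial}{\partial\beta}\phi(y^*f)\Bigm| x\Big]
=\big\{G(f)\phi'(f)-G(-f)\phi'(-f)\big\}\frac{\partial f}{\partial\beta}.
\end{equation}
The factor in braces is twice the odd part of $G\phi'$, so every
$\phi\in\mathcal{L}_G^*$ has an unbiased score. When \eqref{lik} holds, the chain
rule and $\lambda(y^*f)=\lambda(f)$ give
\begin{equation}\label{score}
\frac{\partial}{\partial\beta}\phi(y^*f)
=-\lambda(f)\frac{\partial}{\partial\beta}\log G(y^*f).
\end{equation}

For the converses, assume that every $v\in I$ equals $f(x;\beta)$ at some
$(x,\beta)$ where $\partial f/\partial\beta\ne0$. Cancelling this gradient shows
that the vanishing of \eqref{bias} for all $(x,\beta)$ implies \eqref{conf}, and
that \eqref{score} for all $(x,\beta)$ implies \eqref{lik}. This recovers
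Corollary~2 and Theorem~3 of Buzas (2023), with their side conditions made
explicit.

\section{Conclusion}

A differentiable loss is non-increasing and conformable to a symmetric CDF $G$
exactly when $-G\phi'$ is non-negative and even. Dividing this function by
$\sigma$ gives the characterization in terms of the odds, and dividing it by a
positive density $G'$ gives the weighted likelihood score. The first division
also shows that the weight is continuous precisely when $\phi'$ is, which
settles the regularity needed in the characterization.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em}
\item Buja, A., Stuetzle, W. and Shen, Y. (2005). Loss functions for binary class
probability estimation and classification: structure and applications.
Manuscript.
\item Buzas, J.~S. (2023). An analysis of loss functions for binary
classification and regression. arXiv:2301.07638.
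\item Fleissner, R.~J. (1976). Multiplication and the fundamental theorem of
calculus: a survey. {\it Real Analysis Exchange} 2, 7--34.
\item Masnadi-Shirazi, H. and Vasconcelos, N. (2015). A view of margin losses as
regularizers of probability estimates. {\it Journal of Machine Learning
Research} 16, 2751--2795.
\item Pruss, A.~R. (2026). A simple integral representation of single-event
scoring rules. arXiv:2603.00750.
\item Reid, M.~D. and Williamson, R.~C. (2010). Composite binary losses.
{\it Journal of Machine Learning Research} 11, 2387--2422. arXiv:0912.3301.
\item Shuford, E.~H., Albert, A. and Massengill, H.~E. (1966). Admissible
probability measurement procedures. {\it Psychometrika} 31, 125--145.
\end{list}

\end{document}
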